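# How Much of the Simplex Can Hedge Visit? A Sharp Envelope Law and Optimal Multi-Loss Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Run Hedge on $k$ coordinates against a best-responding opponent until a zero-sum game is solved to accuracy $\varepsilon$, and add up the largest weight that each coordinate ever receives. Zhang, Zhan, Chen, Du and Lee (2024) identified this sum as the price of sample reuse in multi-distribution learning and bounded it by $O(\log^8(k/\varepsilon))$. We determine its worst-case value up to universal constants, for every $k$ and $\varepsilon$:
$$
\min\Big\{k,\ \log k\cdot\log^2\min\{k,1/\varepsilon\}+\sqrt{\log k\cdot\log(1/\varepsilon)}\Big\}.
$$
The sum is thus $\Theta(\log^3k)$ at polynomially small accuracy, and it becomes linear in $k$ at very high accuracy. The upper bound rests on a maximal inequality that tolerates corrections to the losses. Using it, we learn a class of VC dimension $d$ under $k$ distributions and $R$ loss functions from $\widetilde O((d+k\log R)/\varepsilon^2)$ samples. This removes a factor $\min\{\log R,k\}$ from the bound of Zhang et al. and is optimal up to logarithmic factors.

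## 1 Introduction

A standard way to solve the game $\max_{w\in\Delta(k)}\min_{y\in\mathcal Y}\langle w,y\rangle$, where $\mathcal Y\subseteq[-1,1]^k$, is to play Hedge against best responses (Freund and Schapire, 1999). Starting from the uniform vector $w^1$, one iterates
$$
y^t\in\arg\min_{y\in\mathcal Y}\langle w^t,y\rangle,\qquad w_i^{t+1}\propto w_i^t\exp(\eta y_i^t). \tag{1}
$$
Accuracy $\varepsilon$ is reached with $\eta\asymp\varepsilon$ and $T\asymp\varepsilon^{-2}\log k$. We call the vector $\overline w^T$, with entries $\overline w_i^T=\max_{t\le T}w_i^t$, the *envelope* of the run. Its mass $\|\overline w^T\|_1$ lies between $1$ and $k$.

This mass is central to multi-distribution learning (MDL), where coordinate $i$ stands for a data distribution $\mathcal D_i$.

- *Sample reuse.* Round $t$ needs a number of samples from $\mathcal D_i$ proportional to $w_i^t$. A learner that keeps its old samples therefore pays in proportion to $\|\overline w^T\|_1$. This is how Zhang et al. (2024) reached sample complexity $\widetilde O((d+k)/\varepsilon^2)$. Peng (2024) obtained a nearly optimal bound by a different method.
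- *Limited adaptivity.* Haghtalab, Montasser and Qiao (2025) use the same quantity to bound the number of sampling rounds.
- *Many objectives.* Fairness and calibration requirements impose many loss functions at once (Haghtalab, Jordan and Zhao, 2023). Known envelope bounds deteriorate in this setting.

**What prior results leave open.** The hardest step in Zhang et al. (2024) is their Lemma 3, which bounds the envelope mass by $O(\log^8(k/(\delta\varepsilon)))$ with probability $1-\delta$. We know of no nontrivial lower bound for (1). It has not been clear whether the mass can exceed $O(\log k)$, or whether it must depend on $\varepsilon$ at all. With $R$ loss functions, their analysis loses a further factor $\min\{\log R,k\}$, which is polynomial when the family of losses is exponentially large. This leads us to ask:

> **Question:** *How large can the envelope of Hedge actually be, and must its cost grow with the number of loss functions?*

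**Overview of the main results.** The first theorem answers the first part for all parameters. Write $\mathsf{Env}(k,\varepsilon)$ for the worst-case envelope mass, defined in Section 2.

**Theorem 1.** *For all $k\ge2$ and $\varepsilon\in(0,1/2]$,*
$$
\mathsf{Env}(k,\varepsilon)\asymp\min\Big\{k,\ \log k\cdot\log^2\min\{k,1/\varepsilon\}+\sqrt{\log k\cdot\log(1/\varepsilon)}\Big\}.
$$
*The upper bound also holds when the best responses are only $\eta$-accurate.*

For large $k$, the law has four regimes.

| Range of $\log(1/\varepsilon)$ | Order of $\mathsf{Env}(k,\varepsilon)$ |
|---|---|
| up to $\log k$ | $\log k\cdot\log^2(1/\varepsilon)$ |
| from $\log k$ to $\log^5k$ | $\log^3k$ |
| from $\log^5k$ to $k^2/\log k$ | $\sqrt{\log k\cdot\log(1/\varepsilon)}$ |
| beyond $k^2/\log k$ | $k$ |

In the last regime, one fixed game makes Hedge put weight at least $1/12$ on each of $\lfloor k/2\rfloor$ coordinates in turn.

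The method has two consequences for learning.

- *Sampled losses.* The $\log^8$ bound of Zhang et al. improves to $\log(k/(\delta\varepsilon))\log^2(1/\varepsilon)$, with no change to their algorithm (Theorem 2).
- *Many losses.* The factor $\min\{\log R,k\}$ is unnecessary. A new oracle-efficient algorithm attains the optimal multi-loss rate up to logarithmic factors (Theorem 3).

| Multi-loss MDL with $R\ge2$ | Samples, up to logarithmic factors |
|---|---|
| non-adaptive sampling | $k(d+\log R)/\varepsilon^2$ |
| Haghtalab, Jordan and Zhao (2022), run on a cover of the class | $(d+k\log R)/\varepsilon^2+dk/\varepsilon$ |
| Zhang et al. (2024, Theorem 4) | $(d+k\log R)\min\{\log R,k\}/\varepsilon^2$ |
| **Theorem 3 (upper and lower bound)** | $(d+k\log R)/\varepsilon^2$ |

For example, when $\log R=k$, $d=k^2$ and $\varepsilon=k^{-1/3}$, the best of the earlier bounds is $k^{10/3}$ and ours is $k^{8/3}$.

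**Related work.** Several ingredients come from Zhang et al. (2024): the KL inequality between two iterates, the dyadic splitting of time intervals, and weighted uniform convergence with a union bound over one loss per distribution. Our chaining argument adapts the classical one of Rademacher (1922) and Menshov (1923) for orthogonal series. We also use the suffix-averaging argument of Shamir and Zhang (2013).

Our second hard game is inspired by the slowly rotating examples of Baillon (1978) and Hundal (2004) in Hilbert space. Square roots of logarithms also appear in path-length bounds for quadratics (Gupta, Balakrishnan and Ramdas, 2021) and in adaptive cooling schedules (Štefankovič, Vempala and Vigoda, 2009).

**Notation.** We write $[n]=\{1,\dots,n\}$ and let $\Delta(k)$ be the probability simplex. Logarithms are natural unless marked. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Functions of vectors and inequalities between vectors are coordinatewise. The vector $e_i$ is a standard basis vector, and $\mathbf 1_A$ is the indicator of $A$. The Hellinger distance between two iterates is
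$$\mathsf H(s,t)=\big\|\sqrt{w^s}-\sqrt{w^t}\big\|_2 .$$
We use the standard bounds $\frac12\|w^s-w^t\|_1\le\mathsf H(s,t)$ and $\mathsf H^2(s,t)\le\mathsf{KL}(w^s\,\|\,w^t)$.

## 2 Problem formulation

**Bilinear games.** As in Algorithm 2 of Zhang et al. (2024), set
$$\eta=\varepsilon/10,\qquad T=\lceil\eta^{-2}\log k\rceil .$$
Note that $\eta^2T\le2\log k$. We define $\mathsf{Env}(k,\varepsilon)$ as the supremum of $\|\overline w^T\|_1$ over all finite nonempty $\mathcal Y\subseteq[-1,1]^k$ and all runs of (1).

**Multi-loss MDL.** An instance has three parts.

- *Hypotheses.* A class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ of VC dimension at most $d$, subject to the usual measurability conditions. A randomized hypothesis $\pi$ is a finitely supported distribution on $\mathcal H$.
- *Losses.* Functions $\ell^1,\dots,\ell^R$ with values in $[-1,1]$. For a labeled example $z$ with instance $x$, the value $\ell^j(h,z)$ depends on $h$ only through $h(x)$. We put $\ell^j(\pi,z)=\mathbb E_{h\sim\pi}\ell^j(h,z)$.
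- *Distributions.* Unknown distributions $\mathcal D_1,\dots,\mathcal D_k$, which the learner may sample adaptively.

Define
$$
L_{i,j}(\pi)=\mathbb E_{z\sim\mathcal D_i}\ell^j(\pi,z),\qquad \Phi_i(\pi)=\max_{j\in[R]}L_{i,j}(\pi),\qquad \mathsf{OPT}=\inf_\pi\max_{i\in[k]}\Phi_i(\pi).
$$
The goal is an *$\varepsilon$-optimal* $\pi$, meaning $\max_i\Phi_i(\pi)\le\mathsf{OPT}+\varepsilon$. Such a $\pi$ also competes with every single $h\in\mathcal H$.

## 3 An outline of the key ideas

**The envelope is a maximal function.** Its mass equals $\|\max_t\sqrt{w^t}\|_2^2$. Against best responses, $\sqrt{w^t}$ typically moves a squared distance $O(\eta^2n)$ in $n$ rounds, as a sum of orthogonal vectors would. Chaining then costs a factor $\log^2(1/\eta)$. A travelling wave with a logarithmic spike shows that this cost can be incurred.

**Slow drift is a separate mechanism.** While the optimality gap is far above $\eta$, the trajectory has small Hellinger length. A game can still spread the movement over $\log(1/\eta)$ time scales, and this produces the square-root term.

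**Optimistic estimates can be corrected afterwards.** With many losses, running Hedge on all $kR$ pairs puts $\log R$ into the envelope bound. We run it on the $k$ distributions only, using plug-in estimates of $\Phi_i$. These estimates are unreliable on lightly sampled distributions, so we check them against fresh samples and add any accumulated shortfall to the loss. The maximal inequality absorbs these corrections because they are nonnegative and have small weighted sum.

## 4 Analysis of the envelope (upper bound in Theorem 1)

### 4.1 Key lemmas

The first lemma collects standard properties of Hedge.

**Lemma 1.** *Let $w^1$ be uniform and $w^{t+1}_i\propto w_i^te^{\eta y_i^t}$, for arbitrary $\eta>0$ and $y^1,\dots,y^T\in[-1,3]^k$. Then*

*(a) $\mathsf H^2(s,t)\le\eta\sum_{r=s}^{t-1}\big(\langle w^r-w^s,y^r\rangle+2\eta\big)$ for $1\le s<t\le T+1$;*

*(b) $\sum_{r\le t}\langle u-w^r,y^r\rangle\le\eta^{-1}\log k+2\eta t$ for all $u\in\Delta(k)$ and $t\le T$;*

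*(c) $w^t\le e^{4\eta|t-s|}w^s$ for all $s,t$.*

*Proof.* By Hoeffding's lemma,
$$
\mathsf{KL}(u\,\|\,w^{r+1})-\mathsf{KL}(u\,\|\,w^r)=\log\langle w^r,e^{\eta y^r}\rangle-\eta\langle u,y^r\rangle\le\eta\langle w^r-u,y^r\rangle+2\eta^2 .
$$
Summing from $r=s$ with $u=w^s$ gives (a). Summing from $r=1$ gives (b). Part (c) follows from the update rule. ∎

The next lemma is the maximal inequality behind all of our upper bounds.

**Lemma 2.** *Let $w^1,\dots,w^T\in\Delta(k)$. Suppose that numbers $a_s,b_r,c\ge0$ satisfy*
$$
\mathsf H^2(s,t)\le(t-s)a_s+\sum_{r=s}^{t-1}b_r+\frac ck\qquad\text{for all }1\le s<t\le T, \tag{2}
$$
*and put $S=\sum_sa_s+\sum_rb_r+c$. Suppose also that, for an integer $m\ge1$, we have $w^t\le3w^s+3/k$ whenever $|t-s|<m$. Then for every integer $J\ge1$,*
$$
\|\overline w^T\|_1\le3+6\Big\lceil\frac{T}{m2^J}\Big\rceil+12J^2S. \tag{3}
$$
*In particular, if the iterates of Lemma 1 satisfy (2), then for every $\varepsilon\in(0,1/2]$,*
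$$
\|\overline w^T\|_1\lesssim1+\varepsilon\eta T+S\log^2(1/\varepsilon). \tag{4}
$$

*Proof.* For $0\le j\le J$, cut $[T]$ into consecutive blocks of length $m2^j$, the last possibly shorter. Let $s(I)$ be the earliest minimizer of $a_s$ over a block $I$.

Suppose that $I$ has a left child $I'$ and a right child $I''$. Then $s(I)\in\{s(I'),s(I'')\}$, and we set $V_I=\sqrt{w^{s(I')}}-\sqrt{w^{s(I'')}}$. If $I$ has only one child, set $V_I=0$. Since $s(I'')-s(I')\le2|I'|$ and $|I'|\,a_{s(I')}\le\sum_{s\in I'}a_s$, condition (2) gives
$$
\|V_I\|_2^2\le2\sum_{s\in I}a_s+\sum_{r\in I}b_r+\frac ck .
$$

For each coordinate $i$, fix a time at which $w_i^t$ is largest, and let $I_j(i)$ be the level-$j$ block containing that time. Then
$$
\sqrt{w_i^{s(I_0(i))}}\le\sqrt{w_i^{s(I_J(i))}}+\sum_{j=1}^J\big|(V_{I_j(i)})_i\big| .
$$
Take Euclidean norms over $i$. The first term on the right has squared norm at most $\lceil T/(m2^J)\rceil$, the number of top-level blocks. At each level $j$, the blocks $I_j(i)$ range over at most $k$ disjoint intervals, so the $j$-th summand has squared norm at most $2S$. Hence
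$$\sum_iw_i^{s(I_0(i))}\le2\lceil T/(m2^J)\rceil+4J^2S .$$
Now (3) follows from $\overline w_i^T\le3w_i^{s(I_0(i))}+3/k$.

For (4), take $J=\lceil\log_2(1/\varepsilon)\rceil$ and $m=\lceil1/(4\eta)\rceil$, which Lemma 1(c) permits. ∎

### 4.2 Proof of the upper bound

Let $f(w)=\min_{y\in\mathcal Y}\langle w,y\rangle$, let $w^\star$ maximize $f$, and put $g_t=f(w^\star)-f(w^t)\ge0$. We assume only that $y^t\in\mathcal Y$ and $\langle w^t,y^t\rangle\le f(w^t)+\eta$.

**Step 1: a first bound.** Since $\langle u,y^r\rangle\ge f(u)$ for every $u$, Lemma 1(a) and (b) give
$$
\mathsf H^2(s,t)\le\eta\sum_{r=s}^{t-1}(g_s-g_r+3\eta),\qquad\quad \eta\sum_{t\le T}g_t\le\log k+3\eta^2T\le7\log k. \tag{5}
$$
So (2) holds with $a_s=\eta g_s$, $b_r=3\eta^2$ and $c=0$, and $S\le13\log k$. By (4),
$$\|\overline w^T\|_1\lesssim\log k\cdot\log^2(1/\varepsilon).$$

Together with the trivial bound $k$, this settles the cases $1/\eta\le k^2$ and $\log(1/\eta)\ge k^2$. From now on assume $k^2<1/\eta<e^{k^2}$, so that $\log T\lesssim k^2$. It remains to prove the bound $O\big(\log^3k+\sqrt{\log k\log(1/\eta)}\big)$.

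**Step 2: the gap is nearly monotone.** Fix $t\le T$. For $s\le t$, let $A_s$ be the average of $g_s,\dots,g_t$. Since $\mathsf H^2(s,t+1)\ge0$, (5) gives $g_s\ge A_s-3\eta$. Therefore, for $s<t$,
$$(t-s)A_{s+1}=(t-s+1)A_s-g_s\le(t-s)A_s+3\eta .$$
Iterating up to $A_t=g_t$ yields $g_t\le A_s+3\eta(1+\log T)\le g_s+3\eta(2+\log T)$. Put $\underline g_t=\min_{s\le t}g_s$ and $\mu=3\eta(3+\log T)\lesssim k^2\eta$. We have shown that
$$
g_t+3\eta\le\underline g_t+\mu. \tag{6}
$$

**Step 3: late rounds.** Let $T_0=\lceil\eta^{-2}k^{-4}\rceil\le T$. By (5), $\underline g_{T_0}\le7\eta k^4\log k$. Hence (5) and (6) give $\mathsf H^2(s,t)\le Ck^5\eta^2(t-s)$ for $T_0\le s<t\le T$, with a universal $C\ge1$.

Take $m=\lceil(Ck^6\eta^2)^{-1}\rceil$. If $s,t\ge T_0$ and $|t-s|<m$, then $\mathsf H^2(s,t)\le1/k$, and so $w^t\le2w^s+2/k$. Apply (3) to $w^{T_0},\dots,w^T$ with $J=\lceil\log_2(Ck^6)\rceil$. The envelope mass of these rounds is
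$$O(1+\eta^2T+J^2\log k)=O(\log^3k).$$

**Step 4: early rounds.** Collect the powers of two in $[T_0]$, the time $T_0$, and for each coordinate a time maximizing its weight over $[T_0]$. List these times as $1=t_0<\dots<t_N=T_0$, where $N\lesssim k^2$. Bounding each maximum by the initial weight plus the upward increments gives
$$
\|\overline w^{T_0}\|_1\le1+\frac12\sum_n\|w^{t_n}-w^{t_{n-1}}\|_1\le1+\sum_n\mathsf H(t_{n-1},t_n).
$$

By (5) and (6), $\mathsf H^2(s,t)\le\eta(t-s)(\underline g_s-\underline g_t)+\eta(t-s)\mu$. Apply Cauchy–Schwarz to the first part within each range $[2^j,2^{j+1}]$, and to the second part globally:
$$
\sum_n\mathsf H(t_{n-1},t_n)\le\sum_{j:\,2^j\le T_0}\sqrt{\eta2^j\underline g_{2^j}}+\sqrt{N\eta T_0\mu}.
$$
The last term is $O(1)$, because $T_0\le2\eta^{-2}k^{-4}$. Also $\eta\sum_j2^j\underline g_{2^j}\le2\eta\sum_tg_t\le14\log k$. A final application of Cauchy–Schwarz bounds the first sum by $\sqrt{14\log k\,(1+\log_2T_0)}$. Adding the bound of Step 3 completes the proof. ∎

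## 5 Games with large envelopes (lower bound in Theorem 1)

Each term of Theorem 1 needs its own game. Below, $k_0$ is a sufficiently large universal constant.

**Lemma 3.** *Suppose $k\ge k_0$ and $\log(1/\eta)\le\log^5k$. There is a game whose best responses are unique throughout the run and for which*
$$\|\overline w^T\|_1\gtrsim\log k\cdot\log^2\min\{k,1/\eta\}.$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *Suppose $k\ge k_0$ and $\log(1/\eta)\ge\log^5k$, and let*
$$m=\Big\lfloor\min\Big\{\frac k2,\ \frac1{300}\sqrt{\log k\cdot\log(1/\eta)}\Big\}\Big\rfloor .$$
*There is a game with a run in which $\overline w_i^T\ge1/12$ for $m$ coordinates $i$.*

*Proof.* See Appendix B. ∎

In the range of Lemma 3, the square-root term of Theorem 1 is at most a constant times the logarithmic term. In the range of Lemma 4, the square-root term dominates. For $k<k_0$, both sides of Theorem 1 are of constant order. This completes the proof of Theorem 1.

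## 6 Extension: sampled losses

We now take the setting of Lemma 3 of Zhang et al. (2024). There is one loss with values in $[-1,1]$, and the parameters are $\eta=\varepsilon/100$ and $T=\lceil2\eta^{-2}\log(k/\delta)\rceil$. In round $t$, an oracle returns a hypothesis $h^t$ whose risk under $\sum_iw_i^t\mathcal D_i$ is within $\eta$ of the best. For each $i$, Hedge is then given the average loss of $h^t$ on $\lceil k\overline w_i^t\rceil$ fresh samples from $\mathcal D_i$.

**Theorem 2.** *In this setting, with probability at least $1-\delta/4$,*
$$\|\overline w^T\|_1\lesssim\log\frac{k}{\delta\varepsilon}\cdot\log^2\frac1\varepsilon .$$

*Proof.* Define $f$, $w^\star$ and $g_t$ as in Section 4.2, using the population loss vectors. Let $\xi^r$ be the sampling error in round $r$.

Fix $s\le r$, so that $|w_i^r-w_i^s|\le\overline w_i^r$. Given the past, $\langle w^r-w^s,\xi^r\rangle$ is centered and sub-Gaussian with variance proxy
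$$
\sum_i\frac{(w_i^r-w_i^s)^2}{\lceil k\overline w_i^r\rceil}\le\frac{\|w^r-w^s\|_1}{k}\le\frac2k .
$$
Put $c=\log(8T^2/\delta)$. A Chernoff bound with parameter $k\eta$ and a union bound show that, with probability at least $1-\delta/8$,
$$
\eta\sum_{r=s}^{t-1}\langle w^r-w^s,\xi^r\rangle\le\eta^2(t-s)+\frac ck\qquad\text{for all }s<t\le T.
$$
By Lemma 1(a), condition (2) then holds with $a_s=\eta g_s$, $b_r=4\eta^2$ and this $c$.

By Azuma–Hoeffding, $\sum_r\langle w^\star,\xi^r\rangle\ge-\sqrt{2T\log(8/\delta)}$ with probability at least $1-\delta/8$. On this event, Lemma 1(b) gives $\eta\sum_tg_t\lesssim\log(k/\delta)$. Thus $S\lesssim\log(k/(\delta\varepsilon))$, and (4) finishes the proof. ∎

*Remark.* Every finite game is an instance of this setting, with point-mass distributions and real-valued hypotheses. By Lemma 3, Theorem 2 is therefore sharp whenever $1/\varepsilon$ and $1/\delta$ are at most polynomial in $k$.

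## 7 Extension: optimal learning with many losses

### 7.1 Algorithm and sample complexity

Let $C_0$ and $C_1$ be large universal constants, and set
$$
\gamma=\frac\varepsilon8,\qquad B=C_0\log k\cdot\log^2\frac1\varepsilon,\qquad T=\Big\lceil\frac{2B^2}{\gamma^2}\log\frac{4kR}\delta\Big\rceil,\qquad\eta=\frac{\log k}{\gamma T}.
$$
Then $B\ge1$ and $\eta\le\gamma/2$. Let $N$ be the least integer $N\ge k$ such that
$$N\ge C_1B\gamma^{-2}\big((d+k)\log N+k\log R+\log(1/\delta)\big).$$

**Algorithm 1 (Hedge with corrected losses).** Start with $w^1$ uniform, $U^0=0\in\mathbb R^k$, and an empty pool of samples for each distribution. For $t=1,\dots,T$:

1. If $\|\overline w^t\|_1>B$, abort. Otherwise enlarge the $i$-th pool to $\lceil N\overline w_i^t\rceil$ samples from $\mathcal D_i$, for each $i$. Let $\widehat\Phi_i^t(\pi)$ be the largest of the $R$ empirical risks of $\pi$ on that pool.
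2. Find $\pi^t$ minimizing $\langle w^t,\widehat\Phi^t(\pi)\rangle$ to within $\gamma$.
3. For each $i$, draw one sample $z_i^t\sim\mathcal D_i$, kept out of the pool, and set
$$U_i^t=\max\Big\{U_i^{t-1},\ \max_{j\in[R]}\sum_{r\le t}\big(\ell^j(\pi^r,z_i^r)-\widehat\Phi_i^r(\pi^r)\big)\Big\}.$$
4. Put $y^t=\widehat\Phi^t(\pi^t)+U^t-U^{t-1}$ and update $w_i^{t+1}\propto w_i^te^{\eta y_i^t}$.

Output the average of $\pi^1,\dots,\pi^T$.

*Remark.* Line 2 can be carried out with $O(\gamma^{-2}\log(2R))$ calls to a weighted empirical risk minimization oracle. Run one copy of Hedge over $[R]$ for each $i$, respond to their $w^t$-weighted combination with the oracle, and average the responses. The error is at most the weighted average of the $k$ per-round regrets.

**Theorem 3.** *Let $k\ge2$, $R\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Algorithm 1 returns an $\varepsilon$-optimal randomized hypothesis with probability at least $1-\delta$. It always draws at most*
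$$
2NB+kT\lesssim\frac{(d+k)\log N+k\log(R/\delta)}{\varepsilon^2}\,\log^2k\,\log^4\frac1\varepsilon
$$
*samples, where $\log N\lesssim\log\big((d+k)\log(2R/\delta)/\varepsilon\big)$.*

*Conversely, for $\varepsilon$ and $\delta$ below a universal constant, every learner needs $\Omega\big((d+k\log(2R))/\varepsilon^2\big)$ samples on some instance.*

### 7.2 Proof of Theorem 3

The sample count follows from the abort rule. The lower bound is proved in Appendix C.2. Correctness uses the following lemma.

**Lemma 5.** *With probability at least $1-\delta/2$, every completed round $t$ and every $\pi$ satisfy*
$$\sum_i\overline w_i^t\,\big|\widehat\Phi_i^t(\pi)-\Phi_i(\pi)\big|\le\gamma. \tag{7}$$

*Proof.* See Appendix C.1. ∎

Put $\rho=\sqrt{2T\log(4kR/\delta)}$, so that $B\rho\le\gamma T$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$
\Big|\sum_{r\le t}\big(\ell^j(\pi^r,z_i^r)-L_{i,j}(\pi^r)\big)\Big|\le\rho\qquad\text{for all }i,j\text{ and all completed rounds }t. \tag{8}
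$$

Assume (7) and (8), and let $\tau\ge1$ be the last completed round. Define
$$f(w)=\inf_\pi\langle w,\Phi(\pi)\rangle,\qquad g_t=\mathsf{OPT}-f(w^t)\ge0,\qquad\beta_t=\langle w^t,U^t-U^{t-1}\rangle .$$
We have $0\le U^t-U^{t-1}\le2$, so $\beta_t\ge0$ and $y^t\in[-1,3]^k$. For $s\le t\le\tau$ we have $w^s\le\overline w^t$, and so (7) gives
$$
\langle w^s,y^t\rangle\ge f(w^s)-\gamma,\qquad\langle w^t,y^t\rangle\le f(w^t)+2\gamma+\beta_t. \tag{9}
$$

**Step 1: the corrections have small total weight.** Write $E_i^r=|\widehat\Phi_i^r(\pi^r)-\Phi_i(\pi^r)|$ and fix $1\le s\le t\le\tau$. In the sum in line 3, the terms with $r<s$ total at most $U_i^{s-1}$. By (8) and $L_{i,j}\le\Phi_i$, the remaining terms total at most $2\rho+\sum_{r=s}^tE_i^r$. Hence
$$U_i^\tau-U_i^{s-1}\le2\rho+\sum_{r=s}^\tau E_i^r .$$
The sequence $\overline w_i^t$ is nondecreasing. With $\overline w^0=0$, summation by parts gives
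$$
\sum_{t\le\tau}\overline w_i^t(U_i^t-U_i^{t-1})=\sum_{s\le\tau}(\overline w_i^s-\overline w_i^{s-1})(U_i^\tau-U_i^{s-1})\le2\rho\,\overline w_i^\tau+\sum_{r\le\tau}\overline w_i^rE_i^r .
$$
Summing over $i$ and using (7),
$$
\sum_{t\le\tau}\beta_t\le2\rho B+\gamma\tau\le3\gamma T. \tag{10}
$$

**Step 2: regret.** Let $\bar\pi$ be the average of $\pi^1,\dots,\pi^\tau$. By the definition of $U^\tau$ and by (8),
$$\sum_{t\le\tau}y_i^t\ge\max_j\sum_{t\le\tau}\ell^j(\pi^t,z_i^t)\ge\tau\Phi_i(\bar\pi)-\rho .$$
Combining this with Lemma 1(b), (9) and (10) yields
$$
\tau\Big(\max_i\Phi_i(\bar\pi)-\mathsf{OPT}\Big)+\sum_{t\le\tau}g_t\le\rho+5\gamma T+\frac{\log k}\eta+2\eta T\le8\gamma T. \tag{11}
$$
Both terms on the left are nonnegative.

**Step 3: the algorithm does not abort.** By Lemma 1(a) and (9), the iterates $w^1,\dots,w^\tau$ satisfy (2) with $a_s=\eta g_s$, $b_r=\eta(4\gamma+\beta_r)$ and $c=0$. By (10) and (11), $S\le15\eta\gamma T=15\log k$. Also $\varepsilon\eta T=8\log k$. So (4) gives
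$$\|\overline w^\tau\|_1\le C\log k\cdot\log^2(1/\varepsilon),$$
where $C$ does not depend on $C_0$. By Lemma 1(c), $\overline w^{\tau+1}\le2\overline w^\tau$. If $C_0\ge2C$, the algorithm therefore cannot abort in round $\tau+1$.

Thus $\tau=T$, and (11) shows that the output is $\varepsilon$-optimal. ∎

## 8 Discussion

The envelope of Hedge is governed by two effects. Fluctuation near equilibrium produces a Rademacher–Menshov factor, and slow drift toward equilibrium produces a square-root term. Theorem 1 shows that these account for the worst case at every $k$ and $\varepsilon$. The underlying inequality also shows that the number of losses contributes only an additive $k\log R$ term to the complexity of MDL, up to logarithmic factors.

The lower bounds in Theorem 1 concern Hedge with its standard tuning and do not apply to arbitrary learners. We also do not claim that the logarithmic factors in Theorem 3 are optimal. Since (3) does not involve the update rule, it may help determine the envelopes of other methods, such as optimistic or decreasing-step variants of Hedge.

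## Appendix A. Proof of Lemma 3

We prescribe a trajectory and then check that its increments are best responses. For a small universal constant $\kappa>0$, set
$$
M=\min\{k^{1/8},1/\eta\},\quad K=\lceil M^2\rceil,\quad L=\lfloor\kappa\log k\rfloor,\quad\nu=2L/T\le2\kappa\eta^2,\quad x_t=(t-1)\nu .
$$
The constant $\kappa$ is fixed first and $k_0$ afterwards.

**Step 1: the wave.** Let $\|z\|$ be the distance from $z\in\mathbb R$ to the nearest integer. Define the 1-periodic functions
$$\psi(z)=1-\log\max\{2\|z\|,1/M\},\qquad\phi=\psi^2 .$$
Then $1\le\psi\le1+\log M$ and $\int_0^1\phi\le5$. Moreover, $\psi$ is nonincreasing in $\|z\|$, and
$$\psi(z)-\psi(z')\le\max\{0,\log(\|z'\|/\|z\|)\}. \tag{12}$$
We claim that, uniformly in $M$, $a\in\mathbb R$ and $\vartheta\in[0,1]$,
$$
\Big|\int_0^1\phi(z-a)^\vartheta\,(\log\phi)'(z)\,dz\Big|\lesssim1. \tag{13}
$$

The integral is odd and periodic in $a$, so we may assume $0<a\le1/2$. We have
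$$\phi(z)^\vartheta=1+\int_0^{1/2}|(\phi^\vartheta)'(r)|\,\mathbb 1\{\|z\|\le r\}\,dr,\qquad|(\phi^\vartheta)'(r)|\le\frac{2\psi(r)}r .$$
The constant $1$ contributes nothing to (13). Integrating over $z$ first bounds the left side of (13) by
$$4\int_0^{1/2}\frac{\psi(r)}r\,\Big|\log\frac{\psi(a-r)}{\psi(a+r)}\Big|\,dr .$$
Here $\|a-r\|=|a-r|\le\|a+r\|\le a+r$. So (12) gives
$$
0\le\log\frac{\psi(a-r)}{\psi(a+r)}\le\frac1{\psi(a+r)}\log\frac{a+r}{|a-r|},\qquad\frac{\psi(r)}{\psi(a+r)}\le1+\log\Big(1+\frac ar\Big).
$$
After the substitution $r=au$, the bound is at most
$$4\int_0^\infty\Big(1+\log\Big(1+\frac1u\Big)\Big)\log\frac{1+u}{|1-u|}\,\frac{du}u .$$
This integral is finite, which proves (13).

Now let $Z=\{0,1/K,\dots,(K-1)/K\}$. The average of a periodic function over $Z$ differs from its integral by at most its total variation divided by $K$. The function $(\log\phi)'$ is bounded by $4M$ and has $O(1)$ monotone pieces. Hence the integrand in (13) has total variation $O(M\log^2M)=O(K)$. For all $a,\vartheta$ and almost all $x$, it follows that
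$$
\Big|\frac1K\sum_{z\in Z}\phi(z-a)^\vartheta(\log\phi)'(z-x)\Big|\lesssim1,\qquad K\le\sum_{z\in Z}\phi(z-a)^\vartheta\le7K. \tag{14}
$$

**Step 2: the trajectory.** Split $[2^L-1]$ into shells $n=0,\dots,L-1$, where shell $n$ has $2^{L-1-n}$ elements. Let $D(i)$ be the shell containing $i$. For $x\in[0,2L]$, put
$$
Q_x(i)=4^{\min\{(x-L)_+,\,D(i)\}},\qquad F_x(z)=\begin{cases}\phi(z)^{x/L},&x\le L,\\ \phi(z-x),&x\ge L.\end{cases}
$$
The wave first forms and then makes $L$ laps, while $Q_x$ favors a new shell on each lap.

Choose $\zeta^2,\dots,\zeta^{T+1}\in\{\pm1\}^{K'}$, each with zero coordinate sum, such that $G_{st}=\langle\zeta^s,\zeta^t\rangle/K'$ satisfies $|G_{st}|\le1/9$ for $s\ne t$. By Hoeffding's inequality and a union bound, random vectors of the form $(\xi,-\xi)$ achieve this with $K'=O(\log T)=O(\log^5k)$. Set $\zeta^1=0$.

On the coordinates $(i,z,l)\in[2^L-1]\times Z\times[K']$, define
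$$
W^t(i,z,l)=Q_{x_t}(i)\,F_{x_t}(z)\,e^{\eta\zeta_l^t/4},\qquad y^t=\frac1\eta\log\frac{W^{t+1}}{W^t}-\frac\omega{12}\mathbb 1\{t=1\},
$$
where $\omega=\tanh(\eta/4)\ge\eta/5$. Since $W^1\equiv1$, Hedge run on $y^1,\dots,y^T$ produces $w^t\propto W^t$. Let $\mathcal Y=\{y^1,\dots,y^T\}$.

**Step 3: each $y^s$ is the unique best response to $w^s$.** Let
$$\sigma^t=\eta^{-1}\int_{x_t}^{x_{t+1}}\partial_x\log(Q_xF_x)\,dx$$
be the part of $y^t$ due to $Q$ and $F$. We have $|\partial_x\log Q_x|\le\log4$. For $x<L$ and large $k$, we have $|\partial_x\log F_x|\le2\log(1+\log M)/L\le1$. For $x>L$, we have $\partial_x\log F_x(z)=-(\log\phi)'(z-x)$.

Consequently $\|\sigma^t\|_\infty\le5M\nu/\eta\le10\kappa$, and $\mathcal Y$ has entries in $[-1,1]$ when $\kappa$ is small.

The $z$-marginal of each $w^s$ is proportional to some $\phi(z-a)^\vartheta$. So (14) gives $|\langle w^s,\sigma^t\rangle|\lesssim\nu/\eta\le2\kappa\eta$ for all $s,t$. We fix $\kappa$ small enough that
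$$|\langle w^s,\sigma^t\rangle|<\omega/24. \tag{15}$$

The $l$-marginal of $w^s$ is $(1+\omega\zeta_l^s)/K'$, so
$$
\langle w^s,y^t-\sigma^t\rangle=\frac\omega4\Big(G_{s,t+1}-G_{s,t}-\frac13\mathbb 1\{t=1\}\Big).
$$
For $s=1$, the bracket equals $-1/3$ at $t=1$ and $0$ elsewhere. For $s\ge2$, it is at most $-8/9$ at $t=s$ and at least $-5/9$ elsewhere. In both cases $t=s$ wins by at least $\omega/12$. With (15), this gives $\langle w^s,y^s\rangle<\langle w^s,y^t\rangle$ for all $t\ne s$.

**Step 4: the envelope.** Let $x\in[L+n,L+n+1)$. Shell $n$ has $Q_x$-weight $2^{L+n-1}$. The shells up to $n$ have total weight at most $2^{L+n}$, and the others at most $2^{L+n+1}$. So shell $n$ carries at least $1/6$ of the total.

For each $n$ and each $z\in Z$, some $t\le T$ has $x_t\in[L+n,L+n+1)$ and $\|z-x_t\|\le\nu\le1/(2M)$. By (14), at that time the set $\{i:D(i)=n\}\times\{z\}\times[K']$ has mass at least $(1+\log M)^2/(42K)$. These $LK$ sets are disjoint, so
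$$\|\overline w^T\|_1\ge L(1+\log M)^2/42 .$$

The construction uses $k'=(2^L-1)KK'\le k$ coordinates. To obtain exactly $k$, copy each coordinate $\lfloor k/k'\rfloor$ times, and give the remaining ones the value $-1$ in every vector of $\mathcal Y$. The best responses and the conditional weights on the copies are unchanged. The copies start with at least half of the mass, and their share never decreases. The bound therefore loses at most a factor of two. ∎

## Appendix B. Proof of Lemma 4

The game pushes weight onto $m$ target coordinates one at a time. Each transfer uses $\lambda$ nearby constraints, so that little weight leaks to the later targets. Set
$$\lambda=\lceil20000\,m/\log k\rceil .$$
For large $k$ we have $\log k\le\lambda\le k$. Also $m\lambda\le40000\,m^2/\log k\le\frac12\log(1/\eta)$, so $2^{m\lambda}\le\eta^{-1/2}$.

**Construction.** The coordinates are the targets $1,\dots,m$, an anchor $\circ$, and a reservoir $P_0$ of size $k-m-1\ge k/3$. Let $P_n=P_0\cup[n]$ and $\theta_j=j^2/(2\lambda^2)$. For $n\in[m]$ and $j\in[\lambda]$, define
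$$
\alpha_{n,j}=k^{-1}2^{-(n-1)\lambda-j},\qquad v_{n,j}=\alpha_{n,j}(e_n-\theta_j\mathbf 1_{P_n}).
$$
Define three more vectors:
$$
u_\pm=\pm\tfrac12\big(e_\circ-\tfrac12\mathbf 1\big),\qquad u_0=\tfrac14\big(e_\circ-\tfrac18\mathbf 1-\tfrac18\mathbf 1_{[m]}\big).
$$
Let $\mathcal Y$ consist of all subset sums of the vectors $v_{n,j},u_+,u_-,u_0$. Since $\sum\alpha_{n,j}\le1/k$, its entries lie in $[-1,1]$.

Call one of these vectors *active* in round $t$ if its inner product with $w^t$ is nonpositive. The sum of the active vectors is a best response, and we take it as $y^t$. Let $p^t$ be $w^t$ conditioned on $P_m$.

**Step 1: the targets are first pushed down.** The log-odds of $w_\circ^t$ start at $-\log(k-1)$ and change by at most $\eta$ per round. Because of $u_\pm$, they rise by at least $\eta/4$ when negative and fall when positive. So they never exceed $\eta$, and they lie in $[-\eta,\eta]$ from round $t_0=\lceil4\eta^{-1}\log k\rceil+1$ onward. In particular, $w_\circ^t\le2/3$ always.

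The vector $u_0$ is active when $w_\circ^t\le1/8$ and inactive when $w_\circ^t>1/4$. It is therefore active in between $\frac12\eta^{-1}\log k$ and $5\eta^{-1}\log k$ rounds, all before $t_0$. In each of them it multiplies the ratio of a target weight to a reservoir weight by $e^{-\eta/32}$. The vectors $u_\pm$ do not affect this ratio. Before $t_0$, the vectors $v_{n,j}$ change it by a factor of at most $e^{2\eta t_0/k}\le2$. Hence
$$
k^{-2}\le p_n^{t_0}\le6k^{-1-1/64}\qquad\text{for all }n\in[m]. \tag{16}
$$

From round $t_0$ on, $p^t$ follows the Hedge update with the vector $\tilde y^t$, the sum of the active $v_{n,j}$. Write $x_n^t=p_n^t/p^t(P_n)$. Then $v_{n,j}$ is active exactly when $x_n^t\le\theta_j$.

**Step 2: the stages and their lengths.** Say that a round $t\in[t_0,T]$ is in *stage* $(n,j)$ if $v_{n,j}$ is the lexicographically first active vector of this form. Equivalently,
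$$x_1^t,\dots,x_{n-1}^t>1/2\qquad\text{and}\qquad\theta_{j-1}<x_n^t\le\theta_j .$$
In such a round $\tilde y^t$ is constant on $P_{n-1}$, so $x_1,\dots,x_{n-1}$ do not move. The log-odds of $x_n$ rise by at least $\eta\alpha_{n,j}$. Thus the stages occur in lexicographic order, with some possibly skipped.

We also need a lower bound on the log-odds of $x_n$, which equal $\log(p_n/p(P_{n-1}))$. The active vectors $v_{n',j}$ with $n'\ge n$ are constant on $P_{n-1}$ and are no smaller at $n$. Those with $n'<n$ are supported on $P_{n-1}$ and have nonpositive mean there. By Hoeffding's lemma, the log-odds therefore fall by at most $\eta^2/2$ per round. By (16), they stay above $-3\log k$ throughout $[t_0,T]$.

Let $N_{n,j}$ be the number of rounds in stage $(n,j)$. For $j\ge2$, this stage spans a log-odds interval of length at most $2\log(\theta_j/\theta_{j-1})\le8/j$. Allowing for one extra round,
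$$
\eta\alpha_{n,j}N_{n,j}\le9/j\quad(j\ge2),\qquad\qquad\eta\alpha_{n,1}N_{n,1}\le3\log k+1\le4\lambda. \tag{17}
$$
It follows that $\sum N_{n,j}\lesssim\lambda k2^{m\lambda}/\eta\le k^2\eta^{-3/2}$. Since $\log(1/\eta)\ge\log^5k$, all stages end before round $T$. For $n\in[m]$, let $t_n\in[t_0,T]$ be the first round in which $x_1,\dots,x_n$ all exceed $1/2$.

**Step 3: the leakage is small.** In a round of stage $(n,j)$,
$$-\langle p^t,\tilde y^t\rangle\le\sum_{(n',j')\ge(n,j)}\alpha_{n',j'}(\theta_{j'}-x_{n'}^t)_+ .$$
If $(n',j')$ comes $l$ places after $(n,j)$, its coefficient is $2^{-l}\alpha_{n,j}$, and
$$(\theta_{j'}-x_{n'}^t)_+\le\theta_{j+l}-\theta_{j-1}\le(l+1)^2j/\lambda^2 .$$
For $n'=n$, the first inequality holds because $x_n^t>\theta_{j-1}$. For $n'>n$, it holds because $j'\le l$ and $\theta_l\le\theta_{j+l}-\theta_{j-1}$.

Since $\sum_{l\ge0}(l+1)^22^{-l}=12$, we get $-\langle p^t,\tilde y^t\rangle\le12j\alpha_{n,j}/\lambda^2$. By (17),
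$$
-\eta\sum_{t=t_0}^T\langle p^t,\tilde y^t\rangle\le m\cdot\frac{12}{\lambda^2}(4\lambda+9\lambda)=\frac{156m}\lambda\le\frac{\log k}{128}. \tag{18}
$$
Each term $-\langle p^t,\tilde y^t\rangle$ is nonnegative, so (18) also bounds all partial sums.

**Step 4: every target becomes heavy.** Fix $n<n'\le m$. In every round, $\tilde y_{n'}^t\le\sum_j\alpha_{n',j}\le\alpha_{n,\lambda}$. The rounds in $[t_0,t_n)$ belong to stages up to $(n,\lambda)$. By (17) and the geometric decay of the coefficients,
$$\eta\alpha_{n,\lambda}(t_n-t_0)\le9+16\lambda2^{-\lambda}\le17 .$$
Jensen's inequality gives $p_{n'}^{t+1}\le p_{n'}^t\exp(\eta\tilde y_{n'}^t-\eta\langle p^t,\tilde y^t\rangle)$. With (16) and (18), for large $k$,
$$p_{n'}^{t_n}\le6e^{17}k^{-1-1/128}\le1/k .$$
Hence $p^{t_n}(P_n)\ge1-m/k\ge1/2$ for every $n\in[m]$. Finally,
$$w_n^{t_n}=(1-w_\circ^{t_n})\,p^{t_n}(P_n)\,x_n^{t_n}\ge\tfrac13\cdot\tfrac12\cdot\tfrac12=\tfrac1{12}.\qquad∎$$

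## Appendix C. Remaining proofs for multi-loss learning

### C.1 Proof of Lemma 5

For the analysis, draw $N$ samples $z_{i,1},\dots,z_{i,N}$ from each $\mathcal D_i$ in advance, and let the pools be prefixes of these lists. Fix pool sizes $(n_i)\in[N]^k$ with $n=\sum_in_i\le2NB$, indices $(j_i)\in[R]^k$, and signs $(\sigma_i)\in\{\pm1\}^k$. Consider
$$
X=\sup_{h\in\mathcal H}\sum_i\sigma_i\sum_{a\le n_i}\big(\ell^{j_i}(h,z_{i,a})-L_{i,j_i}(h)\big).
$$
By linearity, the supremum is the same over randomized hypotheses.

Symmetrization, the Sauer–Shelah lemma and Massart's finite-class lemma give $\mathbb EX\le2\sqrt{2nd\log(n+1)}$. By McDiarmid's inequality, $X\le\mathbb EX+\sqrt{2n\log(1/\delta')}$ with probability at least $1-\delta'$.

There are at most $(2RN)^k$ choices of sizes, indices and signs. Take $\delta'=\frac\delta2(2RN)^{-k}$ and note that $B\le N$. With probability at least $1-\delta/2$, every choice satisfies
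$$X\lesssim\sqrt{NB\big((d+k)\log N+k\log R+\log(1/\delta)\big)},$$
so $X\le\gamma N$ when $C_1$ is large enough.

In a completed round, the sizes $n_i=\lceil N\overline w_i^t\rceil$ have sum at most $NB+k\le2NB$. Maximizing over indices and signs gives $\sum_in_i|\widehat\Phi_i^t(\pi)-\Phi_i(\pi)|\le\gamma N$ for all $\pi$. Dividing by $N$ proves (7). ∎

### C.2 Proof of the lower bound in Theorem 3

The bound $\Omega(d/\varepsilon^2)$ is the classical agnostic lower bound, which already holds for one distribution and the zero-one loss (see also Haghtalab, Jordan and Zhao, 2022). For the other term we use a standard second-moment argument.

Let $\mathcal X$ be a single point and $\mathcal H=\{h_0,h_1\}$. A label is an array $z\in\{\pm1\}^{\{0,1\}\times[R]}$, and $\ell^j(h_b,z)=z_{b,j}$. In the null instance, all entries are independent and unbiased under every $\mathcal D_i$. Instance $(b,i,j)$ differs only in that $z_{b,j}$ has mean $3\varepsilon$ under $\mathcal D_i$. In that instance $\mathsf{OPT}=0$, and every $\varepsilon$-optimal $\pi$ has $\pi(h_b)\le1/3$.

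Put $n_0=\lfloor\log(1+R/25)/(9\varepsilon^2)\rfloor$, and suppose that a learner draws at most $k(n_0+1)/10$ samples. Under the null, Markov's inequality gives an index $i$ that is sampled more than $n_0$ times with probability at most $1/10$. There is also a $b$ for which the output has $\pi(h_b)\ge1/2$ with probability at least $1/2$.

Let $A$ be the event that $\pi(h_b)\ge1/2$ and $\mathcal D_i$ is sampled at most $n_0$ times. It has null probability at least $2/5$, and it depends on $\mathcal D_i$ only through the first $n_0$ samples.

Now take instance $(b,i,j)$ with $j$ uniformly random. The law of those $n_0$ samples has $\chi^2$-divergence
$$\frac{(1+9\varepsilon^2)^{n_0}-1}R\le\frac1{25}$$
from its null law, and hence total variation distance at most $1/10$. So for some $j$, the event $A$ has probability at least $3/10$, and on $A$ the learner fails.

A learner with $\delta\le1/4$ therefore needs more than $k(n_0+1)/10\gtrsim k\log(2R)/\varepsilon^2$ samples. Taking the harder of the two constructions gives the claimed sum. ∎
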